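# Backward Uniqueness and the Convergence of Suboptimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattorini and Frankowska obtain strong convergence of time suboptimal controls by assuming that certain adjoint solution operators, and their limits, are injective. We ask for which generators $A$ in Hilbert space this assumption is automatic. For compact semigroups, we show that subsequential convergence for all affine systems, with controls in a ball and convex targets with interior, is equivalent to backward uniqueness for $\|w'-A^*w\|\le M\|w\|$. For arbitrary generators we give a spectral condition of Osgood type that implies this uniqueness. Up to a squared logarithm, the condition is necessary for two copies of the complexified generator. For $A=D\Delta$, with a constant diffusion matrix and Dirichlet conditions on a bounded domain, uniqueness holds exactly when $D$ has no Jordan block of size three or more. If such a block is present, a solution on an interval can be driven to zero in finite time by an arbitrarily small, continuous, real potential.

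**Key words.** Suboptimal controls, Time optimal problem, Backward uniqueness, Nonnormal generators, Cross-diffusion.

## 1. Introduction

Let $A$ generate a strongly continuous semigroup $S(t)$ in a real Hilbert space $E$. Our subject is the time optimal problem for

$$y'(t)=Ay(t)+f(t,y(t),u(t)),\qquad y(0)=y^0,\qquad u(t)\in U, \tag{1.1}$$

with a closed target set $Y$. Suppose that no trajectory $y(t,u)$ meets $Y$ before the time $\bar t>0$. A sequence of controls $\{u^n\}$ is *suboptimal* if

$$\operatorname{dist}(y(t_n,u^n),Y)\to0\qquad\text{for some } t_n<\bar t,\quad t_n\to\bar t .$$

Fattorini and Frankowska [FF, Section 6] deduce strong convergence from an approximate maximum principle for such sequences. That principle carries no information at times when the costate vanishes. They therefore assume, in [FF, (6.24)], that

$$S(t,s;u)^*z\ne0\qquad(s\le t,\ z\neq0), \tag{1.2}$$

where $S(t,s;u)$ is the solution operator of (1.1) linearized along $y(\cdot,u)$. Their final result requires the same of a limit of the operators $S(t,s;u^n)^*$. This limit is obtained by compactness and need not come from any control.

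Since these operators are not known in advance, we ask: *for which $A$ is (1.2) automatic, and does convergence really depend on it?*

Say that a generator $G$ has *robust backward uniqueness* (RBU) if, for all $M$ and $T$, the only mild solution of

$$w'=Gw+h,\qquad \|h(t)\|\le M\|w(t)\|\quad\text{a.e. in }[0,T], \tag{1.3}$$

with $w(T)=0$ is $w=0$. Our answers are the following.

(a) Let $S(t)$ be compact. Then $A^*$ has RBU if and only if suboptimal sequences are relatively compact in $L^2$ for all affine systems with controls in the unit ball and convex targets with interior (Theorem 4.4). Under RBU, the nonlinear convergence result of [FF] needs neither (1.2) nor the strong flatness used there (Theorem 4.2).

(b) To any generator $G$ in a complex Hilbert space we attach radii $r_M(\tau)$. They measure the largest discs centered on $\operatorname{Re}\zeta=-\tau$ that carry a holomorphic family of approximate eigenvectors. Theorems 2.1 and 3.1 give

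$$\int^\infty\frac{d\tau}{r_M^2}=\infty\ \ \text{for all }M\quad\Longrightarrow\quad G\oplus G\text{ has RBU}\quad\Longrightarrow\quad\int^\infty\frac{\log^2(2+r_M)}{r_M^2}\,d\tau=\infty\ \ \text{for all }M,$$

where divergence is required on every half-line. The critical power is thus $r_M\sim\tau^{1/2}$.

(c) Let $A=D\Delta$ be a parabolic system with constant diffusion matrix and Dirichlet conditions on a bounded domain. Then (1.2) and the convergence property hold for all nonlinearities if and only if every Jordan block of $D$ has size at most two (Theorem 5.1). In particular, they can fail for three equations with $D$ arbitrarily close to the identity.

(d) Condition (1.2) can hold for every control and fail for the limit operator (Theorem 6.1).

The classical theorems on inequalities like (1.3) assume that $G$ is self-adjoint up to lower order terms, or that its symmetric and antisymmetric parts nearly commute [LM], [AN2], [HP], [G]. Another criterion bounds the resolvent on a sequence of lines, outside a fixed number of segments of fixed length [AN1]. Resolvent bounds along rays give injectivity of the unperturbed semigroup [LRT]. Theorem 2.1 uses no symmetry, and it lets the resolvent be large in a whole parabolic region. We know of no earlier converse valid for arbitrary generators.

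The standard parabolic counterexamples have leading coefficients that are rough in time [M], [DP], whereas in (c) these coefficients are constant. Jordan blocks are known to affect inertial manifolds [KZ] and the Carleman estimates used for null controllability [FGT]. The threshold in (c) parallels the passage from double to triple complex characteristics in the elliptic Cauchy problem [P], [H, Section 13.6].

We borrow two ideas. The use of exponential weights selected by the solution itself, in Section 2, is due to Wolff [W]. Passing a solution from one mode to the next, in Sections 3 and 5, goes back to Pliś and Cohen (see [P], [H]).

## 2. The Uniqueness Criterion

In Sections 2 and 3, $G$ generates a strongly continuous semigroup in a complex Hilbert space. A real generator has RBU whenever its complexification does. By Gronwall's inequality, a solution of (1.3) that vanishes at some time vanishes from then on.

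Let $M>1$. A closed disc with center $\zeta_0$ is *$M$-spectral* if there is a function $\Phi$, holomorphic near the disc with values in $D(G)$ (graph norm), such that

$$\|\Phi(\zeta)\|<M\|\Phi(\zeta_0)\|,\qquad \|(\zeta-G)\Phi(\zeta)\|<M\|\Phi(\zeta_0)\| \tag{2.1}$$

on the disc. Such a disc expresses a quantitative failure of Bishop's property $(\beta)$ [B]. Smaller concentric discs are again $M$-spectral.

Let $r_M(\tau)$ be the supremum of the radii of the $M$-spectral discs with $\operatorname{Re}\zeta_0=-\tau$. We set $r_M(\tau)=0$ if there are none, and we agree that $1/0=\infty$. Since the inequalities (2.1) are strict, $r_M$ is lower semicontinuous.

For example, let $x_1,\dots,x_n$ be orthonormal, with $(G-\zeta_0)x_1=0$ and $(G-\zeta_0)x_{j+1}=\lambda x_j$, where $\lambda\ge1$. The function $\Phi(\zeta_0+\xi)=\sum_j(\xi/\lambda)^{j-1}x_j$ satisfies $(\zeta-G)\Phi=\xi^n\lambda^{1-n}x_n$. Hence the disc of radius $\lambda^{1-1/n}$ about $\zeta_0$ is $M$-spectral for $M>\sqrt n$.

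**Theorem 2.1.** *Assume that*

$$\int_{\tau_0}^\infty\frac{d\tau}{r_M(\tau)^2}=\infty\qquad\text{for all } M>1,\ \tau_0>0. \tag{2.2}$$

*Then $G$ has RBU, and so does any finite direct sum of copies of $G$.*

**Proof.** An $M$-spectral disc for $n$ copies is $M\sqrt n$-spectral for $G$, as we see by keeping the component of $\Phi$ that is largest at $\zeta_0$. So it suffices to treat $G$.

Suppose that $w\not\equiv0$ solves (1.3) with constant $M_0$ and that $w(T)=0$. We may assume that $T$ is the first zero of $w$. Let $\chi$ be a smooth cutoff, equal to $0$ near $0$ and to $1$ on $[T/2,T]$. Then $v=\chi w$ is a mild solution with forcing term $g=\chi h+\chi'w$, and $v(0)=v(T)=0$. Hence the entire function $\hat v(\zeta)=\int_0^Te^{-\zeta t}v(t)\,dt$ takes values in $D(G)$, and

$$(\zeta-G)\hat v(\zeta)=\hat g(\zeta). \tag{2.3}$$

In $L^2(0,T)$ we have $\|e^{\tau t}\chi'w\|_2\le Ce^{\tau T/2}$ and $\|e^{\tau t}v\|_2\ge ce^{3\tau T/4}$ for $\tau>0$. So there is $\tau_0>0$ with

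$$\|e^{\tau t}g\|_2\le(M_0+1)\|e^{\tau t}v\|_2\qquad(\tau\ge\tau_0). \tag{2.4}$$

Put $F(\tau)=\log\|e^{\tau t}v\|_2$. Then $F'$ and $F''/2$ are the mean and the variance of the probability measure proportional to $e^{2\tau t}\|v(t)\|^2dt$. In particular, $0<F'<T$ and $F''>0$.

We first find the scale on which $F$ is nearly affine. Define consecutive intervals $I_k=[\tau_k,\tau_{k+1}]$, $k\ge0$, of lengths $\ell_k$, by

$$\ell_k\,(F'(\tau_{k+1})-F'(\tau_k))=1 .$$

Then $\sum1/\ell_k\le T$, so the intervals cover $[\tau_0,\infty)$. The function

$$\rho(\tau)=\tfrac12\inf_k\{\ell_k+\operatorname{dist}(\tau,I_k)\}$$

is positive and satisfies

$$\int_{\mathbb R}\frac{d\tau}{\rho^2}\le4\sum_k\int_{\mathbb R}\frac{d\tau}{(\ell_k+\operatorname{dist}(\tau,I_k))^2}=12\sum_k\frac1{\ell_k}\le12T. \tag{2.5}$$

Fix $\tau\ge\tau_1$ and write $\rho=\rho(\tau)$. Taking $k=0$ in the infimum gives $2\rho\le\tau-\tau_0$. Each $I_k$ that meets $[\tau-\rho,\tau+\rho]$ has $\ell_k\ge\rho$, so there are at most four of them. The oscillation of $F'$ on $[\tau-\rho,\tau+\rho]$ is therefore at most $4/\rho$, and

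$$F(\tau+s)\le F(\tau)+sF'(\tau)+4\qquad(|s|\le\rho). \tag{2.6}$$

Now let $\Phi(\zeta)=e^{\zeta F'(\tau)}\hat v(\zeta)$ and $P=\|\Phi\|^2+\|(\zeta-G)\Phi\|^2$. Plancherel's theorem, with (2.3), (2.4) and (2.6), yields

$$\int_{\mathbb R}P(-\tau-s+i\omega)\,d\omega\le C_1\int_{\mathbb R}\|\Phi(-\tau+i\omega)\|^2d\omega\qquad(|s|\le\rho),$$

where $C_1=e^8(1+(M_0+1)^2)$. Let $P^*(\omega)$ be the maximum of $P$ on the disc of radius $\rho/2$ about $-\tau+i\omega$. Since $P$ is subharmonic, $P^*(\omega)$ is at most four times the mean of $P$ over the concentric disc of radius $\rho$. Integrating in $\omega$, we obtain

$$\int_{\mathbb R}P^*(\omega)\,d\omega\le4C_1\int_{\mathbb R}\|\Phi(-\tau+i\omega)\|^2d\omega .$$

The right side is finite and positive, so $P^*(\omega)<5C_1\|\Phi(-\tau+i\omega)\|^2$ for some $\omega$. With $M^2=5C_1$, this gives $r_M(\tau)\ge\rho(\tau)/2$ for all $\tau\ge\tau_1$. Now (2.5) contradicts (2.2). ∎

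**Corollary 2.2.** *Let $\Gamma$ be a finite union of lines in $\mathbb C$. Assume that for each $\varepsilon>0$ there is $K$ such that $(\zeta-G)^{-1}$ exists and has norm at most $\varepsilon$ whenever*

$$\operatorname{dist}(\zeta,\Gamma)^2\ge K(1+|\operatorname{Re}\zeta|). \tag{2.7}$$

*Then $r_M(\tau)=O(\sqrt\tau)$ for every $M$, and $G$ has RBU.*

**Proof.** Fix $M$ and take $\varepsilon<M^{-2}$. Consider a circle of radius $K'\sqrt\tau$ whose center $\zeta_0$ has real part $-\tau$. For large $\tau$ we have $1+|\operatorname{Re}\zeta|\le2\tau$ on it. If $K'$ is large enough, depending only on $K$ and on the number of lines, then (2.7) holds on at least half of the circle.

Suppose that the enclosed disc is $M$-spectral, with $\|\Phi(\zeta_0)\|=1$. Then $\|\Phi\|\le\varepsilon M$ on that half, and $\|\Phi\|\le M$ on the rest. Since $\log\|\Phi\|$ is subharmonic, we get $1\le\varepsilon M^2$, a contradiction. Hence $r_M(\tau)\le K'\sqrt\tau$ for large $\tau$, and Theorem 2.1 applies. ∎

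## 3. Extinction in Finite Time

Put $\theta(r)=r^{-1}\log(2+r)$, with $\theta(0)=\infty$ and $\theta(\infty)=0$. This function decreases, while $r\theta(r)$ increases.

**Theorem 3.1.** *Assume that $\int_{\tau_0}^\infty\theta(r_M(\tau))^2d\tau<\infty$ for some $M>1$ and $\tau_0\ge1$. Then $G\oplus G$ does not have RBU.*

**Proof.** We turn spectral discs into short pulses, and send the pulses alternately through the two copies.

*Step 1: choice of the discs.* For $\tau\ge\tau_0$ set

$$r(\tau)=\sup_{\sigma\ge\tau_0}\{\min(r_M(\sigma),\sigma)-4M|\tau-\sigma|\}.$$

This function has Lipschitz constant $4M$, and $\min(r_M(\tau),\tau)\le r(\tau)\le\tau$. Hence $\theta(r(\tau))$ is square integrable. Together with the Lipschitz bound, this forces $r>0$ everywhere.

We claim that $r_{2M}\ge r/2$. If $0<r'<r(\tau)$, there are $\sigma$ and an $M$-spectral disc with $\operatorname{Re}\zeta_0=-\sigma$ and radius $R>r'+4M|\tau-\sigma|$. Normalize $\|\Phi(\zeta_0)\|=1$ and put $\zeta_1=\zeta_0+\sigma-\tau$. Schwarz's lemma gives

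$$\|\Phi(\zeta_1)-\Phi(\zeta_0)\|\le 2M|\tau-\sigma|/R\le\tfrac12 .$$

So the disc of radius $R/2$ about $\zeta_1$ is $2M$-spectral, which proves the claim.

Define recursively

$$\theta_k=\theta(r(\tau_k)),\qquad\tau_{k+1}=\tau_k+\frac1{16M\theta_k}. \tag{3.1}$$

Since $1/\theta(r)\le2r$, the function $r$ stays within $r(\tau_k)/2$ of $r(\tau_k)$ on $[\tau_k,\tau_{k+1}]$. Thus $\theta_k/2\le\theta(r(\tau))\le2\theta_k$ there. Also, $\tau_k\theta_k\ge r(\tau_k)\theta_k\ge\log2$. It follows that

$$\sum_k\theta_k\le64M\int_{\tau_0}^\infty\theta(r(\tau))^2d\tau<\infty,\qquad\sum_k\tau_k\theta_k=\infty. \tag{3.2}$$

Let $t_0=0$, $t_{k+1}=t_k+300\,\theta_k$, $I_k=[t_k,t_{k+1}]$, and $t_*=\lim t_k$.

*Step 2: the pulses.* Fix $k$. Take a $2M$-spectral disc of radius $R=r(\tau_k)/3$ whose center $\zeta_k$ has real part $-\tau_k$. Expand

$$\Phi(\zeta_k+\xi)=\sum_j\Phi_j\xi^j,\qquad(\zeta_k+\xi-G)\Phi(\zeta_k+\xi)=\sum_j\Psi_j\xi^j,$$

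with $\|\Phi_0\|=1$. Then $\Psi_j=(\zeta_k-G)\Phi_j+\Phi_{j-1}$, where $\Phi_{-1}=0$. By Cauchy's estimates, $\|\Phi_j\|$ and $\|\Psi_j\|$ are at most $2MR^{-j}$.

Let $J=\lceil\log_2(2+r(\tau_k))\rceil$. We use an Ehrenpreis cutoff [H, Sections 1.3–1.4]. Enlarge $I_k$ by $2(J+2)/R$ on each side, and convolve its characteristic function $J+2$ times with the uniform probability density on $[-2/R,2/R]$. The result $\psi\in C^{J+1}$ equals $1$ on $I_k$ and satisfies $|\psi^{(j)}|\le(R/2)^j$ for $j\le J+1$. Its support lies within distance $4(J+2)/R\le70\,\theta_k$ of $I_k$. Define

$$p_k(t)=e^{\zeta_k(t-t_k)}\sum_{j=0}^J\psi^{(j)}(t)\Phi_j .$$

Then

$$p_k'-Gp_k=e^{\zeta_k(t-t_k)}\Big(\sum_{j=0}^J\psi^{(j)}\Psi_j+\psi^{(J+1)}\Phi_J\Big).$$

Since $2^J\ge R$, both $\|p_k\|$ and $\|p_k'-Gp_k\|$ are at most $5Me^{-\tau_k(t-t_k)}$. On $I_k$ we have $\|p_k\|=e^{-\tau_k(t-t_k)}$.

*Step 3: assembly.* Let $\varphi$ be continuous on $[0,t_*)$, with $\varphi(0)=0$ and slope $\tau_k$ on $I_k$. By (3.2), $\varphi(t)\to\infty$ as $t\to t_*$. On $[0,t_*)$ put

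$$w=\Big(\sum_{k\text{ even}}e^{-\varphi(t_k)}p_k,\ \sum_{k\text{ odd}}e^{-\varphi(t_k)}p_k\Big).$$

Consecutive $\theta_k$ differ by a factor of at most two. So $p_k$ reaches only into the intervals adjacent to $I_k$, and pulses of equal parity have disjoint supports. By (3.1), the difference $\varphi(t)-\varphi(t_k)-\tau_k(t-t_k)$ is bounded on the support of $p_k$, uniformly in $k$. Consequently

$$e^{-\varphi}\le\|w\|\le Ce^{-\varphi},\qquad\|w'-(G\oplus G)w\|\le Ce^{-\varphi}.$$

Setting $w(t_*)=0$, we obtain a nonzero solution of (1.3) that vanishes at $t_*$. ∎

**Remark 3.2.** The second copy serves only to prevent cancellation between consecutive pulses. We do not know whether it can be dispensed with in general, nor what the best logarithmic factor is. For a real generator, Theorem 3.1 concerns four copies.

## 4. Suboptimal Controls

The standing hypotheses on (1.1) are those of [FF]. The set $U$ is a bounded subset of a Hilbert space, and controls are strongly measurable. The function $f$ is continuous and has a strongly continuous Fréchet derivative $\partial_yf$, and both are bounded on bounded sets. The trajectories exist and are uniformly bounded on $[0,\bar t]$. A control given on $[0,t_n]$ is extended to $[0,\bar t]$ by a fixed value.

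Throughout this section $S(t)$ is compact for $t>0$. Then $S(t)^*$ is also compact and norm continuous for $t>0$, and convolution with either semigroup is a compact operator from $L^2$ into $C$ [FF, Lemma 6.6].

**Lemma 4.1.** *Let $A^*$ have RBU. Let $t_n\le\bar t$, $t_n\to\bar t$, and let $z_n\to z\ne0$ weakly. Assume that*

$$p_n(s)=S(t_n-s)^*z_n+\int_s^{t_n}S(\sigma-s)^*h_n(\sigma)\,d\sigma,\qquad\|h_n\|\le M\|p_n\|\ \text{ a.e.} \tag{4.1}$$

*Then the $p_n$ are uniformly bounded and, along a subsequence, $p_n(s)\to p(s)\ne0$ strongly for every $s\in[0,\bar t)$.*

**Proof.** Boundedness follows from Gronwall's inequality. Extend $h_n$ by zero and pass to a subsequence with $h_n\to h$ weakly in $L^2$. By compactness, $p_n(s)$ converges strongly for each $s<\bar t$ to

$$p(s)=S(\bar t-s)^*z+\int_s^{\bar t}S(\sigma-s)^*h(\sigma)\,d\sigma .$$

Weak lower semicontinuity gives $\int_e\|h\|^2\le M^2\int_e\|p\|^2$ for every measurable set $e$. Thus $w(t)=p(\bar t-t)$ solves (1.3) with $G=A^*$ and $w(0)=z$. By RBU it has no zero. ∎

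The costates $S(t_n,s;u^n)^*z_n$ satisfy (4.1) with $h_n=(\partial_yf)^*p_n$. Taking $t_n$ and $z_n$ constant, we see that RBU implies (1.2), both for the operators $S(t,s;u)^*$ and for all their strong limits.

We need the following result [FF, Theorems 5.2 and 6.2, and (6.21)]. Let $\{u^n\}$ be suboptimal. Then there are controls $\tilde u^n$ with $\operatorname{meas}\{\tilde u^n\ne u^n\}\to0$, unit vectors $z_n$, and numbers $\delta_n\to0$ such that

$$\langle S(t_n,s;\tilde u^n)^*z_n,\ f(s,y_n(s),v)-f(s,y_n(s),\tilde u^n(s))\rangle\ge-\delta_n \tag{4.2}$$

for almost all $s<t_n$ and all $v\in U$, where $y_n=y(\cdot,\tilde u^n)$. Under the finite codimension hypothesis of [FF, Theorem 6.2], a subsequence of $\{z_n\}$ has a nonzero weak limit. That hypothesis holds in particular if $Y$ is closed and convex with nonempty interior.

We also keep the geometric condition [FF, (6.23)]: for all $s$, $y$ and $p\ne0$,

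$$\operatorname{diam}\big\{\xi\in f(s,y,U):\ \langle p,\xi\rangle\le\inf\langle p,f(s,y,U)\rangle+\delta\big\}\to0\qquad(\delta\to0). \tag{4.3}$$

**Theorem 4.2.** *Let $S(t)$ be compact, let $A^*$ have RBU, and assume (4.3). Let $Y$ be closed and convex with nonempty interior or, more generally, assume the hypotheses of [FF, Theorem 6.2]. If $\{u^n\}$ is suboptimal, a subsequence of $f(\cdot,y(\cdot,u^n),u^n(\cdot))$ converges in $L^q(0,\bar t;E)$ for $1\le q<\infty$.*

**Proof.** Pass to a subsequence such that $y_n\to y$ uniformly and the conclusion of Lemma 4.1 holds for the costates in (4.2). Put $\xi_n(s)=f(s,y(s),\tilde u^n(s))$. On bounded sets, $f$ is bounded and Lipschitz in $y$, uniformly in the control. Hence (4.2) implies

$$\langle p(s),\xi_n(s)\rangle\to\inf\langle p(s),f(s,y(s),U)\rangle\qquad\text{a.e.}$$

Since $p(s)\ne0$, condition (4.3) shows that $\{\xi_n(s)\}$ is a Cauchy sequence for almost all $s$. By dominated convergence, $\{\xi_n\}$ converges in $L^q$.

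Finally, $\operatorname{meas}\{\tilde u^n\ne u^n\}\to0$, so $y(\cdot,u^n)\to y$ uniformly by Gronwall's inequality. Therefore $f(\cdot,y(\cdot,u^n),u^n)-\xi_n\to0$ in $L^q$. ∎

For the converse we use affine systems

$$y'=Ay+B(t)y+c(t)+u,\qquad\|u(t)\|\le1, \tag{4.4}$$

with $B\in L^\infty(0,\bar t;\mathcal L(E))$ and $c\in L^\infty(0,\bar t;E)$.

**Lemma 4.3.** *Let $C\in L^\infty(0,\bar t;\mathcal L(E))$, and let $w$ solve $w'=A^*w+C(t)w$. Assume that $0\ne w(0)\in D(A^*)$ and that $w(t_*)=0$ for some $t_*<\bar t$. Put $B(t)=C(\bar t-t)^*$. Then there are $c$, $y^0$ and a closed ball $Y$ such that (4.4) has optimal time $\bar t$ and has a suboptimal sequence with no $L^1$-convergent subsequence. This sequence consists of optimal controls. If $C$ is norm continuous, then $c$ is continuous.*

**Proof.** Normalize $z=w(0)$ so that $\|z\|=1$. The costate $p(s)=w(\bar t-s)$ vanishes for $s\le s_*=\bar t-t_*$. Let $x(t,u)$ solve $x'=Ax+Bx+u$, $x(0)=0$. Then

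$$\langle z,x(\bar t,u)\rangle=\int_0^{\bar t}\langle p,u\rangle\,ds .$$

This is minimized by the control $\bar u$ that equals $-p/\|p\|$ where $p\ne0$ and equals zero elsewhere. Write $\bar x=x(\bar t,\bar u)$.

Since $z\in D(A^*)$, the functions $\langle z,x(\cdot,u)\rangle$ have a common Lipschitz constant $K$. Choose $b\in D(A)$ with $\langle z,b\rangle>K$. Then $y=x+(\bar t-t)b$ solves (4.4) with

$$y^0=\bar t\,b,\qquad c(t)=-b-(\bar t-t)(A+B(t))b .$$

For $t<\bar t$ we have $\langle z,y(t,u)\rangle>\langle z,x(\bar t,u)\rangle\ge\langle z,\bar x\rangle$. Let $Y$ be the closed unit ball about $\bar x-z$. It contains $\bar x$, and $\langle z,\cdot\rangle\le\langle z,\bar x\rangle$ on it. So $\bar t$ is the optimal time and $\bar u$ is optimal.

On $[0,s_*]$ put

$$x_n(s)=\varepsilon n^{-1}\sin(\pi ns/s_*)\,b,\qquad u^n=x_n'-(A+B)x_n,$$

and let $u^n=\bar u$ afterwards. For a small fixed $\varepsilon>0$ these controls are all admissible. Their trajectories agree with that of $\bar u$ on $[s_*,\bar t]$, so they are optimal and form a suboptimal sequence. On $[0,s_*]$ we have $u^n=(\varepsilon\pi/s_*)\cos(\pi ns/s_*)b+O(1/n)$, which has no $L^1$-convergent subsequence. ∎

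**Theorem 4.4.** *For a compact semigroup $S(t)$ the following are equivalent.*

(i) *$A^*$ has RBU.*

(ii) *For every system (4.4), every initial state and every closed convex target with nonempty interior, each suboptimal sequence has an $L^2$-convergent subsequence.*

**Proof.** Assume (i). The set reachable at time $t_n$ is convex and disjoint from $Y$. So there is a unit vector $z_n$ with

$$\langle z_n,x\rangle\le\langle z_n,y(t_n,u)\rangle\qquad\text{for all } x\in Y\text{ and all controls }u. \tag{4.5}$$

If $Y$ contains the ball of radius $\rho$ about $x_0$, then $\langle z_n,y(t_n,u^n)-x_0\rangle\ge\rho$. The points $y(t_n,u^n)$ lie in a compact set, so along a subsequence $z_n\to z\ne0$ weakly. Let $p_n$ be the costate with final value $z_n$. By (4.5),

$$\int_0^{t_n}(\langle p_n,u^n\rangle+\|p_n\|)\,ds=\langle z_n,y(t_n,u^n)\rangle-\inf_u\langle z_n,y(t_n,u)\rangle\le\operatorname{dist}(y(t_n,u^n),Y).$$

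Along the subsequence given by Lemma 4.1, it follows that

$$\frac12\int_0^{\bar t}\|p\|\,\Big\|u^n+\frac p{\|p\|}\Big\|^2ds\le\int_0^{\bar t}(\langle p,u^n\rangle+\|p\|)\,ds\to0 .$$

Thus $u^n\to-p/\|p\|$ in measure, and hence in $L^2$.

Now assume that (i) fails. Let $w$ solve (1.3) for $G=A^*$, with first zero $t_*>0$, and extend it by zero. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ for $t\ge t_*/2$. Adding $\chi(t)S(t)^*e$ to $w$, for a suitable small $e$, we arrange that $w(0)\in D(A^*)$. This only increases $M$, because $\|w\|$ is bounded below on $[0,t_*/2]$. Define

$$C(t)x=\langle x,w(t)\rangle\,h(t)/\|w(t)\|^2\quad(t<t_*),\qquad C(t)=0\quad(t\ge t_*). \tag{4.6}$$

Lemma 4.3 shows that (ii) fails. ∎

## 5. Systems with Cross-Diffusion

Let $\Omega\subset\mathbb R^\nu$ be a bounded domain, and let $D$ be a real $m\times m$ matrix whose eigenvalues have positive real part. In $E=L^2(\Omega;\mathbb R^m)$ let $A=D\Delta$, where $\Delta$ is the Dirichlet Laplacian. Then $A$ generates a compact analytic semigroup. Its adjoint is $G=D^{\mathsf T}\Delta$, and $D^{\mathsf T}$ has the same complex Jordan form as $D$.

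**Theorem 5.1.** *The following are equivalent.*

(i) *Every Jordan block of $D$ has size at most two.*

(ii) *$A^*$ has RBU.*

(iii) *Condition (1.2) holds for every system (1.1) satisfying the standing hypotheses, and for every control.*

(iv) *For every such system with $f=f(t,y)+u$ and $U$ the unit ball of $E$, and every closed convex target with nonempty interior, each suboptimal sequence has an $L^2$-convergent subsequence.*

*If (i) fails, then (iii) and (iv) fail for a system (4.4) with norm continuous coefficients and a ball as target. If moreover $\Omega=(0,\pi)$, we may take for $B(t)$ the multiplication by a real matrix $V(t,x)$ that is continuous and has arbitrarily small supremum norm.*

The counterexamples come from the next two lemmas.

**Lemma 5.2.** *Let $D$ have a Jordan block of size at least three. Then $w'=Gw+C(t)w$ has a real solution with $0\ne w(0)\in D(G)$ and $w(t_*)=0$, for some $t_*>0$ and some norm continuous $C(t)$ of rank at most one with $\|C(t)\|=O((t_*-t)^2)$.*

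**Proof.** Choose an eigenvalue $d$ of $D^{\mathsf T}$ and independent vectors $v_1,v_2,v_3$ such that $N=d-D^{\mathsf T}$ satisfies

$$Nv_3=v_2,\qquad Nv_2=v_1,\qquad Nv_1=0 .$$

Let $X$ be their span. If $d$ is real, we work over the reals. Otherwise $X\cap\bar X=\{0\}$, so $|\operatorname{Re}v|\ge c|v|$ on $X$. In that case we construct $X$-valued functions and take real parts at the end, which preserves all upper and lower bounds.

Fix a nonzero $\eta\in C_c^\infty(\Omega)$. For $\sigma\ge1$ we have $\|(\Delta+\sigma^2)(\eta e^{i\sigma x_1})\|\le C_0\sigma\|\eta\|$. So $-\Delta$ has an eigenvalue within $C_0\sigma$ of $\sigma^2$. Taking $\sigma=Kk$ with $K>\max(C_0,1)$, we obtain eigenvalues $\lambda_k$, with real orthonormal eigenfunctions $\phi_k$, such that

$$\lambda_k=K^2k^2+O(k),\qquad0<\lambda_{k+1}-\lambda_k=O(k).$$

For a scalar function $a(s)$, put

$$Q_k[a]=e^{-\lambda_kds}\big(a\,v_1+\lambda_k^{-1}a'v_2+\lambda_k^{-2}a''v_3\big)\phi_k .$$

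Since $G(v\phi_k)=-\lambda_k(d-N)v\,\phi_k$, the terms in $a'$ and $a''$ cancel, and

$$(\partial_s-G)Q_k[a]=e^{-\lambda_kds}\lambda_k^{-2}a'''\,v_3\phi_k. \tag{5.1}$$

Fix a smooth nondecreasing function $\beta$ on $[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and satisfies $\beta(s)=s$ on $[\frac1{20},\frac{19}{20}]$. Let $\theta_k=k^{-6/5}$ and $\beta_k(s)=\beta(s/\theta_k)$. On $[0,\theta_k]$ define

$$q_k=Q_k[1-\beta_k]+Q_{k+1}[\beta_k],\qquad h_k=q_k'-Gq_k .$$

Then $q_k(0)=v_1\phi_k$ and $q_k(\theta_k)=e^{-\lambda_{k+1}d\theta_k}v_1\phi_{k+1}$. We have

$$(\lambda_{k+1}-\lambda_k)\theta_k=O(k^{-1/5}),\qquad(\lambda_k\theta_k)^{-1}=O(k^{-4/5}),\qquad\lambda_k^{-2}\theta_k^{-3}=O(k^{-2/5}).$$

Together with (5.1), this gives

$$e^{\lambda_kds}q_k=\big((1-\beta_k)\phi_k+\beta_k\phi_{k+1}\big)v_1+O(k^{-1/5}),\qquad e^{\lambda_kds}h_k=O(k^{-2/5}). \tag{5.2}$$

The $O$-terms are combinations of $\phi_k$ and $\phi_{k+1}$ with coefficients of the indicated size. Moreover, $h_k$ vanishes near both ends of $[0,\theta_k]$ and for $s/\theta_k\in[\frac1{20},\frac{19}{20}]$.

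Take $k_0\ge2$ large, and set $t_{k_0}=0$ and $c_{k_0}=1$. Define

$$t_{k+1}=t_k+\theta_k,\qquad c_{k+1}=c_ke^{-\lambda_{k+1}d\theta_k},\qquad w(t_k+s)=c_kq_k(s). \tag{5.3}$$

Then $t_k\to t_*<\infty$, with $t_*-t_k\sim5k^{-1/5}$. Since $\sum\lambda_{k+1}\theta_k=\infty$, we have $w(t)\to0$ as $t\to t_*$. By (5.2), $w\neq 0$ on $[t_k,t_{k+1}]$, and $h=w'-Gw$ satisfies $\|h\|\le Ck^{-2/5}\|w\|$ there. Take real parts and define $C(t)$ by (4.6). ∎

To obtain a multiplication operator, we need $|h|\le\varepsilon|w|$ at each point $x$, although the leading part of $w$ has many zeros. We move the forcing term away from these zeros in such a way that the resulting error lies in strongly damped modes.

**Lemma 5.3.** *Let $\Omega=(0,\pi)$, let $D$ have a Jordan block of size at least three, and let $\varepsilon>0$. There are $t_*>0$ and a real continuous matrix $W$ on $[0,t_*]\times[0,\pi]$, with $|W|\le\varepsilon$ and $W(t_*,\cdot)=0$, such that*

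$$w_t=D^{\mathsf T}w_{xx}+W(t,x)w,\qquad w(t,0)=w(t,\pi)=0,$$

*has a real solution with $0\ne w(0)\in D(G)$ and $w(t_*)=0$.*

**Proof.** We keep the preceding notation, now with $\lambda_k=k^2$ and $\phi_k=\sin kx$. For $p=\sum p_j\sin jx$ with $p_j\in X$, let $\|p\|_*=\sum|p_j|$. This norm dominates the supremum norm. For $j\ge2k$ we have, on $X$,

$$|e^{k^2ds}e^{-j^2(d-N)s}|\le C(1+j^2s)^2e^{-\frac34j^2s\operatorname{Re}d}.$$

Hence, if $p$ contains only modes $j\ge2k$,

$$\|e^{k^2ds}e^{sG}p\|_*\le Ce^{-ck^2s}\|p\|_* . \tag{5.4}$$

All constants in this proof are independent of $k$ and $k_0$.

The functions $\cos jx$, $0\le j\le4$, are linearly independent on $(\pi/4,3\pi/4)$. So there is a real, smooth, even, $2\pi$-periodic function $\chi$, supported where $|\sin x|\ge1/2$, of the form

$$\chi(x)=1+\sum_{j\ge5}\chi_j\cos jx .$$

Let $k\ge3$ and $\ell\in\{k,k+1\}$, and let $p$ contain only modes $j\le2k+1$. Since $5\ell-(2k+1)\ge2k+2$, the product formula for sines and cosines shows that

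$$(\chi(\ell x)-1)p\ \text{ contains only modes } j\ge2k+2,\qquad\|(\chi(\ell x)-1)p\|_*\le C\|p\|_* . \tag{5.5}$$

With $t_k$ and $c_k$ as in (5.3), we construct $w$ inductively so that

$$w(t_k)=c_k(v_1\sin kx+e_k),\qquad\|e_k\|_*\le k^{-2}, \tag{5.6}$$

where $e_k$ contains only modes $j\ge2k$. We start from $e_{k_0}=0$.

Let $\Pi$ be the projection on the modes $2k$ and $2k+1$. Fix a smooth function $\gamma$ that equals $0$ near $0$ and equals $1$ on $[\frac1{20},1]$. For $0\le s\le\theta_k$, put

$$\tilde q=q_k+e^{sG}e_k-\gamma(s/\theta_k)e^{sG}\Pi e_k,\qquad\tilde h=h_k-\theta_k^{-1}\gamma'(s/\theta_k)e^{sG}\Pi e_k .$$

Then $\tilde q'=G\tilde q+\tilde h$. The function $\tilde h$ contains only modes $j\le2k+1$. It vanishes near both ends of $[0,\theta_k]$ and for $s/\theta_k\in[\frac1{20},\frac{19}{20}]$. By (5.2), (5.4) and (5.6), $\|e^{k^2ds}\tilde h\|_*\le Ck^{-2/5}$.

Let $\ell=k$ for $s<\theta_k/2$ and $\ell=k+1$ otherwise. Define

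$$h=\chi(\ell x)\tilde h,\qquad\varrho(s)=\int_0^se^{(s-\sigma)G}(h-\tilde h)(\sigma)\,d\sigma,\qquad q=\tilde q+\varrho,$$

and set $w(t_k+s)=c_kq(s)$. Then $q'=Gq+h$, and both $q$ and $h$ are continuous in $(s,x)$. By (5.5) and (5.4), $\varrho$ contains only modes $j\ge2k+2$, and

$$\|e^{k^2ds}\varrho(s)\|_*\le Ck^{-2/5}\int_0^se^{-ck^2(s-\sigma)}d\sigma\le Ck^{-12/5}.$$

At the end of the step we find

$$e_{k+1}=e^{(k+1)^2d\theta_k}\big(e^{\theta_kG}(I-\Pi)e_k+\varrho(\theta_k)\big).$$

This contains only modes $j\ge2k+2$. If $k_0$ is large, then

$$\|e_{k+1}\|_*\le C\big(k^{-2}e^{-ck^{4/5}}+k^{-12/5}\big)\le(k+1)^{-2},$$

which closes the induction.

The same estimates give, uniformly in $(s,x)$,

$$e^{k^2ds}q=\big((1-\beta_k)\sin kx+\beta_k\sin(k+1)x\big)v_1+O(k^{-1/5}).$$

In particular, $w(t)\to0$ as $t\to t_*$. On the support of $h$ we have $|\sin\ell x|\ge\frac12$, and the coefficient of $\sin\ell x$ in the parenthesis is at least $\frac{19}{20}$. The parenthesis therefore has modulus at least $\frac{17}{40}$ there. For large $k_0$ it follows that $q\ne0$ and $|h|\le Ck^{-2/5}|q|$ at every point of the support of $h$.

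Take real parts of $w$ and of its forcing term $c_kh$, and call the results $w$ and $g$. Put $W=gw^{\mathsf T}/|w|^2$ on the support of $g$, and $W=0$ elsewhere. Then $Ww=g$. The matrix $W$ is continuous for $t<t_*$, and $|W|\le Ck^{-2/5}$ on $[t_k,t_{k+1}]$. So it extends continuously by zero at $t_*$, and $|W|\le\varepsilon$ if $k_0$ is large. ∎

**Proof of Theorem 5.1.** Assume (i). Let $\Gamma$ be the union of the lines $\mathbb Rd$, where $d$ runs over the eigenvalues of $D$, and suppose that $\delta=\operatorname{dist}(\zeta,\Gamma)>0$. For $\lambda>0$ we have $\lambda\operatorname{Re}d\le|\operatorname{Re}\zeta|+|\zeta+\lambda d|$. The Jordan form therefore gives

$$|(\zeta+\lambda D^{\mathsf T})^{-1}|\le C\max_d\Big(\frac1{|\zeta+\lambda d|}+\frac\lambda{|\zeta+\lambda d|^2}\Big)\le C\Big(\frac1\delta+\frac{|\operatorname{Re}\zeta|}{\delta^2}\Big).$$

Expanding in eigenfunctions of $\Delta$, we get the same bound for $(\zeta-G)^{-1}$. Corollary 2.2 gives (ii).

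Statement (ii) implies (iii) by Lemma 4.1. It implies (iv) by Theorem 4.2, because balls satisfy (4.3) and $f(\cdot,y(\cdot,u^n))$ converges uniformly along a subsequence.

If (i) fails, extend by zero the coefficient given by Lemma 5.2, or by Lemma 5.3 if $\Omega=(0,\pi)$. Apply Lemma 4.3 with any $\bar t>t_*$. The resulting system violates both (iii) and (iv). In the case of the interval, $V(t,x)=W(\bar t-t,x)^{\mathsf T}$. ∎

**Remark 5.4.** For a single real block of size two, (ii) also follows from the classical theory. Rescaling one component by $(-\Delta)^{1/2}$, as in [KZ, Remark 2.6], makes the leading part self-adjoint at the price of a first order perturbation.

**Remark 5.5.** Continuous potentials also suffice on cylinders $(0,\pi)\times\Omega'$. Multiply the solution in Lemma 5.3 by a Dirichlet eigenfunction of $\Omega'$ with eigenvalue $\mu$, and replace $W$ by $W+\mu D^{\mathsf T}$. We do not know whether a block of size three admits a counterexample whose potential is smooth up to $t_*$.

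## 6. The Limit Solution Operator

By Lemma 4.1, RBU gives injectivity of all limits of adjoint solution operators. Verifying (1.2) for each control does not give this.

**Theorem 6.1.** *Let $A=D\Delta$ as in Section 5, where $D$ has a Jordan block of size at least three. There is a system (1.1) with $U=\{-1,1\}$, satisfying the standing hypotheses, such that (1.2) holds for every control, while for some controls $u^n$ and some $s_*<\bar t$ the operators $S(\bar t,s_*;u^n)^*$ converge in norm to an operator that is not injective.*

**Proof.** Take $w$, $C$ and $t_*$ from the proof of Lemma 5.2, with $w$ and $C$ extended by zero. Let $\bar t>t_*$, $s_*=\bar t-t_*$ and $B(s)=C(\bar t-s)^*$. Then $B(s)=0$ for $s\le s_*$, and $\|B(s)\|=O((s-s_*)^2)$.

Let $P$ be the orthogonal projection on $\phi_1\mathbb R^m$. It commutes with $A$, and $BP=PB=0$ because $k_0\ge2$. Choose orthonormal vectors $a,b$ in its range, and a function $\kappa\in C_c^\infty(\mathbb R)$ with $\kappa(0)=1$. Set $y^0=0$ and

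$$f(s,y,u)=-APy+ua+\langle y,a\rangle^2b+\kappa\Big(\frac{\langle y,b\rangle}{s-s_*}\Big)B(s)y,$$

where the last term is zero for $s\le s_*$. On bounded sets, that term and its derivative in $y$ are $O(|s-s_*|)$. So $f$ and $\partial_yf$ are continuous.

The trajectories are $y=\eta a+\xi b$, where $\eta'=u$, $\xi'=\eta^2$ and $\eta(0)=\xi(0)=0$. They are uniformly bounded. Along them $B(s)y=0$, and hence

$$\partial_yf=-AP+2\eta\langle\cdot,a\rangle b+\kappa\Big(\frac{\xi(s)}{s-s_*}\Big)B(s). \tag{6.1}$$

Fix a control. Since $|\eta'|=1$ a.e., we have $\xi(s)\ge\xi(s_*)>0$ for $s\ge s_*$. The last term of (6.1) therefore vanishes near $s_*$, so (6.1) involves only finitely many of the $\phi_k$. Thus $S(t,s;u)^*$ is the orthogonal sum of an invertible matrix and a restriction of the injective operator $S(t-s)^*$. This proves (1.2).

Now take $u^n(s)=\operatorname{sign}\sin ns$. Then $\eta$ and $\xi$ tend to zero uniformly, and (6.1) converges to $-AP+B(s)$ in norm, boundedly and for each $s$. By Gronwall's inequality, $S(t,s;u^n)$ converges in norm to the solution operator of $A(I-P)+B(s)$. Since $Pw=0$, the function $w(\bar t-s)$ solves the corresponding adjoint equation. Hence

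$$S(\bar t,s_*;u^n)^*w(0)\to w(t_*)=0,$$

although $w(0)\ne0$. ∎
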